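# Is Unambiguous Reasoning In A Totally Ordered Algebra Of Subexponential Size Nearly Numerical Probability?

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional beliefs about $m$ possible worlds are studied, with values in a totally ordered algebra that has a product and an inverse. The beliefs are assumed to be unambiguous: every division that undoes the product rule has a single solution. Let the algebra have $n\le 2^{m/2}$ elements and put $K=m/\log_2 n$. We prove that, after a monotone relabelling, all conditional beliefs agree with one probability measure to within $O((\log K)/K)$. No density, associativity or commutativity is assumed. For large $m$ and $n\ge m^{100}$, we construct examples whose error is at least of order $1/(K\log K)$. Thus, for unambiguous beliefs, Cox's theorem holds asymptotically on finite domains exactly when $\log n=o(m)$. For commutative and associative algebras of any size, an unambiguous Bayesian network with $N$ binary variables and $t$ terms in its tables is shown to be within $O((N+1)^t2^{-N})$ of numerical probability.

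## 1 Introduction

Experts often describe uncertainty with a few words. Xiang, Beddoes and Poole [Xiang 89] asked whether an expert system could calculate with such words directly. They classified the finite totally ordered algebras of the probabilistic logic of [Aleliunas 88], and found that division in them either ignores its denominator or returns a range of values. They conjectured that useful uncertainty management is impossible in a finite setting.

Their work leaves a more basic question. Suppose the two defects are removed, by enlarging the algebra or by giving up some of its axioms. Can the result still be a real alternative to numerical probability?

Cox's theorem [Cox 46] suggests that it cannot, but the theorem does not apply here. Its rigorous version [Paris 94] has a density assumption that requires infinitely many worlds and values. Halpern [Halpern 99a] gave a finite counterexample and asked which further assumptions would restore the theorem on finite domains. He also observed that the versions known to him all exclude beliefs with finitely many gradations [Halpern 99b]. Those stated for finite domains impose functional equations on the whole real interval, or extend the beliefs to ever finer domains [Halpern 99b, Arnborg 00, Van Horn 17].

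We consider one finite domain and make three requirements.

**R1** Any two probability values are comparable.

**R2** Negation and conjunction are computed by a strictly decreasing inverse and an order preserving product.

**R3** The divisions that arise in the domain return single values.

Under these requirements, a bound on the *number* of values can replace density. If there are $2^{o(m)}$ values on $m$ worlds, the beliefs are numerical probabilities up to an error $o(1)$, however improbable the evidence is (Theorem 1). No exponential bound suffices (Theorem 3). If the product is commutative and associative, a small vocabulary in the knowledge base alone has the same effect (Theorem 2).

The closest earlier method is to measure beliefs against a scale of equally likely, or almost equally likely, events [Koopman 40, Savage 54]. Suppes [Suppes 74] used one finite scale to obtain upper and lower probabilities. We borrow this method. In those works the scale is supplied by an axiom. Here it is found by counting, and its approximate readings are then assembled into one measure that serves for all conditioning events.

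## 2 Totally ordered probability algebras

### 2.1 The algebra and its models

An *algebra* is a totally ordered set $V$, with least element $0$ and greatest element $1\ne0$, together with an order preserving binary operation $*$ and a strictly decreasing map $i[\cdot]$. Its *size* is $|V|$.

Let $\Omega$ be a set of $m\ge2$ worlds. Its subsets are *events*, and a world is identified with its singleton.

**Definition 1** *A model assigns a value $p(A|B)\in V$ to all events $A\subseteq B\neq\emptyset$, so that*
$$p(\emptyset|B)=0,\qquad p(B|B)=1,\qquad p(B\setminus A|B)=i[p(A|B)],$$
$$p(A|C)=p(A|B)*p(B|C)\qquad(A\subseteq B\subseteq C).$$

For a general event $A$, the value $p(A|B)$ means $p(A\cap B|B)$.

**Definition 2** *A model is unambiguous if, whenever $\emptyset\ne A\subseteq B\subseteq C$, each of the equations*
$$x*p(B|C)=p(A|C),\qquad p(A|B)*y=p(A|C)$$
*has only one solution in $V$.*

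This excludes the *ambiguity-generation* of [Xiang 89]. It also excludes *denominator-indifference*: if $p(A|B)=p(A|C)$ while $p(B|C)<1$, then $y=1$ is a second solution. The usual setting of Cox's theorem is included, where $V=[0,1]$, the product is strictly increasing on $(0,1]^2$, and nonempty events have positive values.

**Definition 3** *The distance of a model from numerical probability is*
$$\Delta(p)=\inf_{v,P}\ \max_{A\subseteq B\ne\emptyset}\ \bigl|v(p(A|B))-P(A|B)\bigr|,$$
*where $v:V\to[0,1]$ is nondecreasing and $P$ is a strictly positive probability measure on $\Omega$.*

If $v$ and $P$ achieve error $\varepsilon$, the model ranks two diagnoses as $P$ does whenever their probabilities differ by more than $2\varepsilon$.

Call a finite algebra *almost legal* if $*$ is commutative and associative, has identity $1$ and has no zero divisors, and $i$ is an involution. The *legal* algebras of [Xiang 89] satisfy one further axiom, that $x*y=z$ has a solution $x$ whenever $z\le y$. This axiom has to be dropped, since no legal algebra has an unambiguous model on four or more worlds (Appendix B). In contrast, every strictly positive rational probability measure gives an unambiguous model in an almost legal algebra (Appendix A).

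### 2.2 Comparison of events

Until Section 5, $p$ is an unambiguous model. Write $A\preceq B$ for $p(A|\Omega)\le p(B|\Omega)$, and use $\prec$ and $\sim$ accordingly.

**Lemma 1** *Let $A\subseteq B\subseteq C$ and $A'\subseteq B'\subseteq C'$, with $B$ and $A'$ nonempty. If $p(A|B)\le p(A'|B')$ and $p(B|C)\le p(B'|C')$, then $p(A|C)\le p(A'|C')$. The conclusion is strict if either hypothesis is.*

Proof: Write the hypotheses as $x\le x'$ and $y\le y'$. Both $x*y'$ and $x'*y$ lie between $x*y$ and $x'*y'$. If the two ends are equal, unambiguity gives $x=x'$ and $y=y'$. □

**Lemma 2**

*(a) For $A,A'\subseteq B$, we have $p(A|B)\le p(A'|B)$ iff $A\preceq A'$.*

*(b) If $A\subsetneq B$, then $A\prec B$.*

*(c) Let $A_1,A_2\subseteq B$ be disjoint, and let $E_1,E_2\subseteq R$ be disjoint. If $p(A_j|B)\le p(E_j|R)$ for $j=1,2$, then*
$$p(A_1\cup A_2|B)\le p(E_1\cup E_2|R).$$
*The conclusion is strict if either hypothesis is.*

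Proof: Part (a) is Lemma 1 with the common second factor $p(B|\Omega)$.

If a nonempty $D\subseteq B$ had $p(D|B)=0$, both $x=0$ and $x=1$ would solve $x*p(D|B)=p(D|B)$. Thus $p(D|B)>0$. Taking $D=B\setminus A$ and applying $i$ gives $p(A|B)<1$, and (b) follows from (a).

For (c), let $A$ and $E$ be the two unions. If some $A_j$ is empty, the claim follows from (a) and (b). Otherwise all four sets are nonempty. Suppose $p(A|B)\ge p(E|R)$. Lemma 1, applied to $E_j\subseteq E\subseteq R$ and $A_j\subseteq A\subseteq B$, shows that $p(A_j|A)\le p(E_j|E)$ for both $j$. Since $i$ is strictly decreasing, both are equalities. Lemma 1 now gives $p(A_j|B)\ge p(E_j|R)$, strictly if $p(A|B)>p(E|R)$. Hence the supposition and both hypotheses are equalities, which proves (c). □

Part (c) is a form of the addition theorem of [Koopman 40]. By induction it holds for any number of disjoint pieces.

### 2.3 Rulers

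**Definition 4** *A ruler is a nonempty set of worlds, each of which is $\preceq$ the union of any two distinct worlds of the set. We write $k$ for the largest size of a ruler.*

Any two worlds form a ruler, so $k\ge2$. Equally likely worlds form a ruler, and so does any nonempty subset of a ruler.

**Lemma 3** *List the worlds of an event as $b_1\succeq b_2\succeq\cdots$. Then $b_j\succ\{b_{j+k-1},b_{j+k}\}$ whenever $b_{j+k}$ exists. Moreover, for every $j$,*
$$b_j\succ\{b_{j+k},b_{j+2k},b_{j+3k},\dots\}.$$

Proof: By Lemma 2(c), the least likely pair among $b_j,\dots,b_{j+k}$ is the last pair. If the first claim failed, these $k+1$ worlds would form a ruler.

The second claim is trivial when its right side is empty. Otherwise, downward induction gives $\{b_{j+2k},\dots\}\prec b_{j+k}\preceq b_{j+k-1}$. Adding $b_{j+k}$ to both ends and using the first claim finishes the proof. □

**Proposition 1** *We have $k\ge K$ under either of the following conditions.*

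*(a) There are at most $2^{m/K}$ distinct values $p(A|\Omega)$.*

*(b) Some nonempty event $B$ satisfies $A\preceq B\setminus A$ for all $A\subseteq B$ with $|A|\le K$.*

Proof: (a) List $\Omega$ as in Lemma 3, and take distinct subsets $Y,Y'$ of $\{b_1,b_{1+k},b_{1+2k},\dots\}$. Say the first world at which they differ belongs to $Y$. It is more likely than all later worlds of $Y'$ together, so $Y'\prec Y$ by Lemma 2. Thus there are at least $2^{m/k}$ distinct values.

(b) Let $A$ consist of the first $\min(k,|B|)$ worlds of $B$. Adding the inequalities of Lemma 3 for these worlds gives $B\setminus A\prec A$. Hence $k\ge|A|>K$. □

## 3 Sum and product rules on a numerical scale

Put $\delta=1/k$. All constants in $O(\cdot)$ are absolute. Our aim is an error bound $O(\delta\log k)$, so we may assume that $k$ exceeds a suitable absolute constant.

### 3.1 The scale

Let $Q$ be a ruler with $q$ worlds, listed in decreasing order. Its subsets inherit this listing. Let $Q_j$ consist of the first $j$ worlds. Say that $E\subseteq Q$ *has density* $\alpha\in[0,1]$ in $Q$ if
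$$\bigl||E\cap Q_j|-\alpha j\bigr|\le2\qquad(1\le j\le q).$$
A set may have several densities, or none. If $E$ has density $\alpha$, then $Q\setminus E$ has density $1-\alpha$.

Define $Q[\alpha]\subseteq Q$ by $|Q[\alpha]\cap Q_j|=\lfloor\alpha j\rfloor$. The set $Q[\beta][\gamma]$ meets $Q_j$ in $\lfloor\gamma\lfloor\beta j\rfloor\rfloor$ worlds, so it has density $\beta\gamma$ in $Q$. Its complement in $Q[\beta]$ has density $\beta(1-\gamma)$ in $Q$.

Consequently, if $\alpha_1+\alpha_2\le1$, we can *split* $Q[\alpha_1+\alpha_2]$ into disjoint sets of densities $\alpha_1$ and $\alpha_2$. In this splitting, a part with $\alpha_j=0$ is empty.

**Lemma 4** *If $E,E'$ have densities $\alpha,\alpha'$ in $Q$ and $\alpha'\ge\alpha+9/q$, then $E\prec E'$.*

Proof: We have $|E'\cap Q_j|\ge|E\cap Q_j|-4$ for all $j$, and $|E'|\ge|E|+5$. Match the $(s+4)$th world of $E$ with the $s$th world of $E'$, which is at least as likely. This leaves $\min(4,|E|)$ worlds of $E$, and more than twice that number of worlds of $E'$. Match each of the former with two of the latter. Since $Q$ is a ruler and a world of $E'$ is left over, Lemma 2 gives $E\prec E'$. □

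Fix a ruler $R$ of size $k$, and define
$$v(x)=\sup\{\alpha\in[0,1]:p(R[\alpha]\,|R)\le x\},\qquad \bar p(A|B)=v(p(A|B)).$$
Then $v(1)=1$ and $v$ is nondecreasing. In particular, $v(x)<v(y)$ implies $x<y$. By Lemma 4,
$$|\bar p(E|R)-\alpha|\le9\delta\quad\text{if $E$ has density $\alpha$ in $R$.}\tag{1}$$

### 3.2 The two rules

**Proposition 2** *For disjoint $A_1,A_2\subseteq B$,*
$$\bar p(A_1\cup A_2|B)=\bar p(A_1|B)+\bar p(A_2|B)+O(\delta).$$

Proof: Write $a_j=\bar p(A_j|B)$ and $A=A_1\cup A_2$.

For the upper bound put $\alpha_j=a_j+10\delta$. If $\alpha_1+\alpha_2>1$, there is nothing to prove. Otherwise split $R[\alpha_1+\alpha_2]$ into sets $E_j$ of densities $\alpha_j$. By (1), $p(A_j|B)<p(E_j|R)$. Lemma 2(c) and (1) give $\bar p(A|B)\le\alpha_1+\alpha_2+9\delta$.

For the lower bound put $\alpha_j=\max(a_j-10\delta,0)$. Given $0\le\beta_j\le\alpha_j$ with $\beta_1+\beta_2\le1$, split $R[\beta_1+\beta_2]$ into sets $E_j$ of densities $\beta_j$. Then $p(E_j|R)\le p(A_j|B)$, strictly if $\beta_j>0$. If we could take $\beta_1+\beta_2=1$, Lemma 2(c) would give $1<p(A|B)$. So $\alpha_1+\alpha_2<1$, and the choice $\beta_j=\alpha_j$ gives $\bar p(A|B)\ge\alpha_1+\alpha_2-9\delta$. □

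The next lemma says that every ruler agrees with $R$. Its proof is a doubling argument in the manner of [Hyers 41].

**Lemma 5** *If $E$ has density $\alpha$ in a ruler $Q$ of size $q$, then $\bar p(E|Q)=\alpha+O(1/q)$.*

Proof: Fix $Q$, put $h=9/q$, and note that $\delta\le1/q$. Let $M$ be the supremum of $|\bar p(E|Q)-\alpha|$ over all such pairs $(E,\alpha)$.

For $0\le\gamma\le1/2$, split $Q[2\gamma]$ into two sets of density $\gamma$. By Proposition 2, the average of their values under $\bar p(\cdot|Q)$ is within $M/2+O(\delta)$ of $\gamma$. Comparing both with $E$ by Lemma 4 gives
$$\bar p(E|Q)\ge\gamma-M/2-O(\delta)\quad\text{if }\gamma\le\alpha-h,$$
$$\bar p(E|Q)\le\gamma+M/2+O(\delta)\quad\text{if }\gamma\ge\alpha+h.$$

We claim that always $\bar p(E|Q)\ge\alpha-M/2-O(1/q)$. This is trivial if $\alpha<h$. If $h\le\alpha\le1/2+h$, use the first inequality with $\gamma=\alpha-h$. If $\alpha>1/2+h$, apply the second to $Q\setminus E$ with $\gamma=1-\alpha+h$, and use $\bar p(E|Q)+\bar p(Q\setminus E|Q)=1+O(\delta)$.

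Applying the claim to $Q\setminus E$ gives the matching upper bound. Hence $M\le M/2+O(1/q)$. □

**Proposition 3** *For $A\subseteq B\subseteq C$ with $B\neq\emptyset$,*
$$\bar p(A|C)=\bar p(A|B)\,\bar p(B|C)+O(\delta).$$

Proof: Write $\gamma=\bar p(A|B)$ and $\beta=\bar p(B|C)$. For $\beta'\in[\delta,1]$ and $\gamma'\in[0,1]$, put $Q=R[\beta']$ and $E=Q[\gamma']$. The ruler $Q$ has at least $\beta'k/2$ worlds. By (1) and Lemma 5, there is an absolute $c_1$ with
$$|\bar p(Q|R)-\beta'|\le9\delta,\qquad|\bar p(E|Q)-\gamma'|<c_1\delta/\beta',\qquad|\bar p(E|R)-\beta'\gamma'|\le9\delta.$$

First take $\beta'=\min(1,\beta+10\delta)$ and $\gamma'=\min(1,\gamma+c_1\delta/\beta')$. Then $p(B|C)\le p(Q|R)$ and $p(A|B)\le p(E|Q)$. Therefore $p(A|C)\le p(E|R)$, and $\bar p(A|C)\le\beta\gamma+O(\delta)$.

For the lower bound take $\beta'=\beta-10\delta$ and, if $\beta'\ge\delta$, take $\gamma'=\gamma-c_1\delta/\beta'$. If $\beta'<\delta$ or $\gamma'<0$, then $\beta\gamma=O(\delta)$ and there is nothing to prove. Otherwise the same argument applies with the inequalities reversed. □

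## 4 Distance from numerical probability

The two rules have absolute errors. We therefore cannot recover $\bar p(A|B)$ by dividing $\bar p(A|\Omega)$ by $\bar p(B|\Omega)$, since both may be of order $\delta$. We first construct weights whose ratios are accurate at every order of magnitude, and then make them additive.

### 4.1 Weights of events

For nonempty events $A\preceq B$, define
$$\rho(A,B)=\frac{\bar p(A|A\cup B)}{\bar p(B|A\cup B)}.$$
By Proposition 2 and monotonicity, $\bar p(\cdot|D)$ is subadditive up to $O(\delta)$. So the denominator is at least $1/2-O(\delta)$. We have $0\le\rho\le1$, with $\rho(A,B)=1$ if $A\sim B$, and $\rho(A,B)=\bar p(A|B)$ if $A\subseteq B$.

**Lemma 6** *There is a positive function $\sigma$ on nonempty events such that*
$$\sigma(A)/\sigma(B)=\rho(A,B)+O(\delta)\qquad(A\preceq B).$$

Proof: Let $D\supseteq A\cup B$. Applying Proposition 3 to $A$ and to $B$, with middle event $A\cup B$, gives
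$$\bar p(A|D)=\rho(A,B)\,\bar p(B|D)+O(\delta).$$
For $A\preceq B\preceq C$, use this for all three pairs with $D=A\cup B\cup C$. Since $\bar p(C|D)\ge1/3-O(\delta)$, we obtain
$$\rho(A,C)=\rho(A,B)\rho(B,C)+O(\delta).\tag{2}$$

Let $D_0=\Omega$. Given $D_j$, let $D_{j+1}$ be a most likely nonempty event $A\preceq D_j$ with $\rho(A,D_j)\le1/2$, stopping when there is none. Then $D_{j+1}\prec D_j$, so the sequence ends.

The *level* of a nonempty event $A$ is the largest $j$ with $A\preceq D_j$. By construction, $\rho(A,D_j)>1/2$ for this $j$. Put
$$\tau_l=\max(\rho(D_{l+1},D_l),\delta)\le\tfrac12,\qquad s_j=\prod_{l<j}\tau_l,\qquad\sigma(A)=s_j\,\rho(A,D_j),$$
where $j$ is the level of $A$.

For $l\le j$ let $e_l=|\rho(A,D_l)-\sigma(A)/s_l|$. Then $e_j=0$. For $l<j$, equation (2) gives $\rho(A,D_l)=\tau_l\,\rho(A,D_{l+1})+O(\delta)$, and so $e_l\le e_{l+1}/2+O(\delta)$. Hence every $e_l$ is $O(\delta)$, whatever the number of levels.

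Finally, let $A\preceq B$, with $B$ at level $l$. By (2),
$$\rho(A,B)\,\rho(B,D_l)=\sigma(A)/s_l+O(\delta).$$
Divide by $\rho(B,D_l)=\sigma(B)/s_l>1/2$. □

### 4.2 Quantitative analysis

**Proposition 4** *There is a strictly positive probability measure $P$ such that*
$$\bar p(A|B)=P(A|B)+O\!\left(\frac{\log k}{k}\right)\qquad(A\subseteq B\ne\emptyset).$$

Proof: By Lemma 6 and Proposition 2, there is $\theta=O(\delta)$ such that, for nonempty events,
$$\sigma(A)\le e^{\theta}\sigma(B)\quad(A\preceq B),\qquad e^{-\theta}\le\frac{\sigma(A\cup C)}{\sigma(A)+\sigma(C)}\le e^{\theta}\quad(A\cap C=\emptyset).\tag{3}$$
Define the additive weight $w(B)=\sum_{b\in B}\sigma(b)$. We show that $\sigma(B)=w(B)(1+O(\delta\log k))$ for every nonempty $B$.

List $B$ as $b_1\succeq b_2\succeq\cdots$. Lemma 3 and (3) give $w(b_j)\ge2e^{-3\theta}w(b_{j+k})$, so $w(b_{j+k})\le0.6\,w(b_j)$. Cut the list into consecutive layers $B_0,B_1,\dots$ of $k$ worlds, the last possibly shorter. Then $w(B_l)\le0.6^l\,w(B)$.

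Now assemble $B$ by disjoint unions. Build each layer by a binary tree of depth at most $d=\lceil\log_2k\rceil$, and join the layers from the last to the first. A world of $B_l$ takes part in at most $l+d+1$ unions. Applying (3) at each union gives
$$\sum_l w(B_l)e^{-\theta(l+d+1)}\le\sigma(B)\le\sum_l w(B_l)e^{\theta(l+d+1)}.$$
Therefore
$$|\sigma(B)-w(B)|\le w(B)\sum_{l\ge0}0.6^l\bigl(e^{\theta(l+d+1)}-1\bigr)=O(\delta\log k)\,w(B).$$

Take $P=w/w(\Omega)$. For $\emptyset\ne A\subseteq B$, Lemma 6 gives $\bar p(A|B)=\sigma(A)/\sigma(B)+O(\delta)$, and the claim follows. For $A=\emptyset$ it follows from (1). □

Propositions 1 and 4 together prove the main result.

**Theorem 1** *There is an absolute constant $c_2$ with the following property. Let $p$ be an unambiguous model on $m$ worlds, and let $K\ge2$. Suppose that either*

*(a) there are at most $2^{m/K}$ distinct values $p(A|\Omega)$, as is the case if the algebra has size at most $2^{m/K}$; or*

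*(b) in some nonempty event, no set of at most $K$ worlds is more likely than the rest of that event.*

*Then*
$$\Delta(p)\le c_2\,\frac{\log K}{K}.$$

For example, take an unambiguous model on $N$ binary variables whose values are stored in $b\le2^{N-1}$ bits. Part (a) gives $\Delta(p)=O(bN2^{-N})$.

Part (b) does not restrict the size of the algebra. It says that an unambiguous model stays far from probability only if, under every possible body of evidence, a bounded number of worlds outweigh all the others.

### 4.3 Can a larger algebra for intermediate results help?

One might keep the expert's few terms in the knowledge base and allow inference to use an arbitrarily large algebra. Let $\Omega=\{0,1\}^N$, with coordinates $X_1,\dots,X_N$. Call the values
$$p(X_j=x_j\mid X_1=x_1,\dots,X_{j-1}=x_{j-1})$$
the *entries* of the model. In a Bayesian network with its variables in topological order, these are the entries of its tables, including the inverses.

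**Theorem 2** *Let $p$ be an unambiguous model on $\{0,1\}^N$, in an algebra of any size with commutative and associative product. Suppose that its entries take $t$ distinct values, called terms. Then $\Delta(p)\le\varepsilon$, where $\varepsilon=O((N+1)^t2^{-N})$.*

*Moreover, there are a nondecreasing $v:V\to[0,1]$ and numbers $\pi(a)\in[0,1]$ for the terms, with $\pi(i[a])=1-\pi(a)$, such that the following holds. If $\mu=\min_a\pi(a)$ is positive, the measure $P_\pi$ obtained by replacing each entry $a$ with $\pi(a)$ satisfies*
$$v(p(A|B))=P_\pi(A|B)+O(N\varepsilon/\mu)\qquad(A\subseteq B\ne\emptyset).$$

Proof: The value of a world is a product of $N$ terms, so it depends only on how often each term occurs. There are at most $(N+1)^{t-1}$ possibilities. Hence at least $2^N/(N+1)^{t-1}$ worlds are equally likely, and they form a ruler. Since also $k\le2^N$, Proposition 4 supplies $v$ and $P$ with error at most $\varepsilon$.

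Put $\pi(a)=(v(a)+1-v(i[a]))/2$. Wherever $p$ has entry $a$, the corresponding entry of $P$ is within $\varepsilon$ of $\pi(a)$. The last claim is trivial unless $N\varepsilon/\mu$ is small. In that case, multiplying $N$ entries gives $P(\omega)/P_\pi(\omega)=1+O(N\varepsilon/\mu)$ for every world $\omega$, and the claim follows. □

## 5 An example

We now show that Theorem 1 is nearly optimal. As in [Halpern 99a], we perturb a measure whose weights have very different orders of magnitude. His perturbation only breaks ties, so his example has distance zero in the sense of Definition 3. Ours must reverse comparisons by a definite margin. The room for this comes from the gaps around $1$ and $2$ in the set of fractions of bounded height.

**Theorem 3** *There are absolute constants $k_0$ and $c_3>0$ such that, whenever $k_0\le k\le m-3$, there is an unambiguous model $p$ on $m$ worlds with the following properties. Its algebra is almost legal and has size at most $k^{50m/k}$. It has $k$ equally likely worlds. Finally, $\Delta(p)\ge c_3/k$.*

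Proof: Here $k$ is a parameter, and again $\delta=1/k$.

(1) *The model.* Put
$$l_1=\lfloor k/2.4\rfloor,\quad l_2=\lfloor k/2.2\rfloor,\quad l_3=\lfloor k/4.7\rfloor,\quad\eta=\frac1{l_3}-\frac1{l_1}-\frac1{l_2}=0.1\,\delta+O(\delta^2).$$
Take three *heavy* worlds $x,y,z$ with weights $1+1/l_1$, $1+1/l_2$ and $1$. Divide the other worlds into $b=\lceil(m-3)/k\rceil$ blocks of at most $k$ worlds, the first having exactly $k$. Each world of block $j$ has weight $k^{-4j}$. These *light* worlds have total weight $O(\delta^3)$.

Let $w(A)$ be the total weight of $A$, and define
$$\sigma(A)=\begin{cases}w(A)+\eta&\text{if }x,y\in A,\\ w(A)&\text{otherwise,}\end{cases}\qquad p(A|B)=\frac{\sigma(A)}{\sigma(B)}.$$
The product rule holds with ordinary multiplication, and $0<p(A|B)<1$ for $\emptyset\ne A\subsetneq B$.

(2) *The inverse.* We must show that $p(B\setminus A|B)$ is a strictly decreasing function of $p(A|B)$. For disjoint nonempty $A,C$ with union $B$, put
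$$s^-=\frac{\sigma(A)}{\sigma(B)-\sigma(A)},\qquad s^+=\frac{\sigma(B)-\sigma(C)}{\sigma(C)}.$$
Then $p(A|B)$ increases with $s^-$, and $p(C|B)$ decreases with $s^+$. So it suffices to show that $s^-$ and $s^+$ order the pairs $(A,C)$ in the same way, ties included.

Let $F=\{g/h: g,h\text{ positive integers},\ g+h\le k\}$. Call a real number *ordinary* if it is outside $[1/4,4]$ or within $\delta^2$ of a member of $F$. If $g_j,h_j$ are integers with $|g_j|,|h_j|,|g_j+h_j|\le k$, then
$$\frac{\sum_jg_jk^{-4j}}{\sum_jh_jk^{-4j}}\ \text{ is ordinary whenever it is defined.}\tag{4}$$
Indeed, for the first $j$ with $(g_j,h_j)\ne(0,0)$, the quotient is $(g_j+O(\delta^3))/(h_j+O(\delta^3))$. If it lies in $[1/4,4]$, then $g_j$ and $h_j$ are nonzero and have the same sign, and it is within $O(\delta^3)$ of $g_j/h_j\in F$.

Call $(A,C)$ *separating* if one of the two sets contains $x$ and the other contains $y$. For any other pair, $s^-=s^+=\sigma(A)/\sigma(C)$, and this number is ordinary:

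- If neither set has a heavy world, use (4).
- If just one does, the number is outside $[1/4,4]$.
- If both do, it is within $O(\delta^3)$ of $1+1/l_1$, $1+1/l_2$, $2+1/l_3$ or one of their reciprocals. All of these belong to $F$.

For a separating pair,
$$s^-=\frac{w(A)}{w(C)+\eta},\qquad s^+=\frac{w(A)+\eta}{w(C)}.$$
There are six types, according to the heavy worlds present. Up to $O(\delta^2)$, three of them are given in Table 1. Exchanging $A$ and $C$ gives the other three, and replaces $(s^-,s^+)$ by $(1/s^+,1/s^-)$.

| heavy part of $A$ | heavy part of $C$ | $s^-$ | $s^+$ |
|---|---|---|---|
| $x$ | $y$ | $1+0.1\delta$ | $1+0.3\delta$ |
| $x,z$ | $y$ | $2-2.2\delta$ | $2-1.9\delta$ |
| $y,z$ | $x$ | $2-2.8\delta$ | $2-2.5\delta$ |

*Table 1*

A fraction $g/h$ that differs from an integer differs from it by at least $1/h$. Since $g+h\le k$, members of $F$ other than $1$ are at least $2\delta-O(\delta^2)$ from $1$. Likewise, members other than $2$ are at least $3\delta-O(\delta^2)$ from $2$.

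Enlarge the three intervals of Table 1 by $0.01\delta$ at both ends, and add their reciprocals. As $F$ is closed under reciprocals, for large $k$ these six intervals are disjoint and contain no ordinary number. Each contains $[s^-,s^+]$ for all pairs of its type. This settles every comparison except that between two separating pairs of the same type.

Let $(A,C)$ and $(A',C')$ be two such pairs, the second having values $\tilde s^\pm$. Put $G=w(A)-w(A')$ and $H=w(C)-w(C')$. Cross multiplication shows that
$$\operatorname{sign}(s^--\tilde s^-)=\operatorname{sign}(G-\tilde s^-H),\qquad\operatorname{sign}(s^+-\tilde s^+)=\operatorname{sign}(G-\tilde s^+H).$$
The signs agree if $H=0$. Otherwise the heavy weights cancel, so $G/H$ is ordinary by (4). It therefore lies outside $[\tilde s^-,\tilde s^+]$, and the signs agree again.

(3) *The distance.* Suppose $v$ and $P$ have error $\varepsilon\le0.01$. Let $Q$ consist of $q$ worlds of the first block. All its subsets $E$ of size $j$ have $p(E|Q)=j/q$, and the average of $P(E|Q)$ over these subsets is $j/q$. Hence $|v(j/q)-j/q|\le\varepsilon$ for all $q\le k$.

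The three values
$$p(x|\{x,z\})=\frac{l_1+1}{2l_1+1},\quad p(y|\{y,z\})=\frac{l_2+1}{2l_2+1},\quad p(\{x,y\}|\{x,y,z\})=\frac{2l_3+1}{3l_3+1}$$
have denominators at most $k$. So $P$ reproduces them to within $2\varepsilon$, which gives
$$\frac{P(x)}{P(z)}=1+\frac1{l_1}+O(\varepsilon),\quad\frac{P(y)}{P(z)}=1+\frac1{l_2}+O(\varepsilon),\quad\frac{P(x)+P(y)}{P(z)}=2+\frac1{l_3}+O(\varepsilon).$$
Subtracting the first two from the third gives $\eta=O(\varepsilon)$. Thus $\Delta(p)\ge c_3/k$.

(4) *The algebra.* After multiplication by $l_1l_2l_3k^{4b}$, the values of $\sigma$ are integers at most $T=4k^{4b+3}$. Appendix A places the model in an almost legal algebra of size at most $T^4$, without changing the order of its values. Since $b\le2m/k$, we have $T^4\le k^{50m/k}$. □

The example satisfies condition (b) of Theorem 1 with $K=k/2$. So under that condition the theorem is sharp up to its logarithm.

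For condition (a), let $\Delta(m,n)$ be the supremum of $\Delta(p)$ over unambiguous models on $m$ worlds in algebras of size at most $n$, taken to be $0$ if there are none.

**Corollary 1** *There is an absolute $c_4>0$ such that, for all large $m$ and $m^{100}\le n\le2^{m/2}$, with $K=m/\log_2n$,*
$$\frac{c_4}{K\log K}\le\Delta(m,n)\le c_2\,\frac{\log K}{K}.$$
*For any sequence $n=n(m)$, we have $\Delta(m,n)\to0$ iff $\log n=o(m)$. Both statements remain true if only almost legal algebras are allowed.*

Proof: The upper bound is Theorem 1. For the lower bound, apply Theorem 3 with $k=\min(m-3,\lceil c_5K\log K\rceil)$, where $c_5$ is a large constant. If $k=m-3$, the algebra has size at most $m^{100}$. Otherwise $50(\log_2k)/k\le1/K$, so it has size at most $2^{m/K}=n$. The statement about sequences follows because $\Delta(m,n)$ is nondecreasing in $n$. □

## 6 Conclusion

The motivation was the search in [Xiang 89] for a finite, totally ordered, non-numerical way to manage uncertainty. Theorem 1 shows where that search must end on a large domain. A model with subexponentially many values either has an ambiguous division, or is numerical probability under other names, up to a vanishing error. For commutative and associative products, Theorem 2 reaches the same alternative from a fixed vocabulary in the knowledge base.

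This also gives an asymptotic answer to the question of [Halpern 99a]. By Theorem 3, the subexponential bound cannot be relaxed, and the error cannot be made zero even in algebras of polynomial size.

The exact order of $\Delta(m,n)$ remains open, as our two bounds differ by a factor of order $\log^2K$. The results also leave open how useful a mechanism that tolerates ambiguity may be for a particular task.

## Appendix A: Construction of an almost legal algebra

Let $\sigma$ be an integer valued function on events, strictly increasing under inclusion, with $\sigma(\emptyset)=0$ and $\sigma(\Omega)\le T$, where $T$ is large. Suppose $p(A|B)=\sigma(A)/\sigma(B)$ obeys the inverse rule for a strictly decreasing map $i$ on the values it uses. We realize $p$ as an unambiguous model in an almost legal algebra of size at most $T^4$.

Define $\ell$ on the positive rationals by $\ell(ab)=\ell(a)+\ell(b)$ and $\ell(r)=2\lceil T^3\ln r\rceil$ for primes $r$. Give each nonzero used value $a$ the even integer *index*
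$$-\ell(a)=-2T^3\ln a+O(\log T).$$
Distinct used values differ by at least $T^{-2}$, and so do their logarithms. Hence the index is strictly decreasing in $a$. The value $1$ has index $0$, products correspond to sums, and the largest index is $J=O(T^3\log T)$. Give the value $0$ the index $\infty$.

Start with the indices $0,1,\dots,J+1,\infty$, in reversed order. The product is addition truncated at $J+1$, with $\infty$ absorbing.

Each gap between consecutive used values contains an odd index. The map $i$ is an order reversing involution of the used values, so it pairs these gaps. In the shorter gap of each pair, replace one odd index by enough consecutive copies to make the two gaps equally long. This at most doubles the size, and the reflection of the new chain extends $i$.

Let index $0$ remain the identity, and let every other product be the lowest copy of the truncated sum. This product is order preserving, commutative and associative, and has no zero divisors. In an equation of Definition 2, both known indices are even and at most $J$. The unknown index is therefore their difference, which is even and has only one copy. So the model is unambiguous.

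## Appendix B: Legal algebras are ambiguous on four worlds

Let $e_1>\dots>e_n$ be a legal algebra with an unambiguous model on $m\ge4$ worlds. By Lemma 2(b), $n\ge5$. Let $e_f$ be the largest idempotent below $e_1$. Lemmas 1-3 and Theorem 1 of [Xiang 89] give
$$i[e_s]=e_{n+1-s},\qquad e_f*e_s=\min(e_f,e_s),\qquad e_s*e_t=e_{\min(s+t-1,f)}\quad(s,t\le f\text{ in the last formula}).$$

Every nonzero used value $a$ exceeds $e_f$, since otherwise both $e_f$ and $1$ would solve $x*a=a$. For nonempty $A$, write $p(A|\Omega)=e_{1+\lambda(A)}$. The product rule gives $p(A|B)=e_{1+\lambda(A)-\lambda(B)}$. With $M=n-1$, the inverse rule becomes
$$\lambda(A\cup C)=\tfrac12\bigl(\lambda(A)+\lambda(C)-M\bigr)$$
for disjoint nonempty $A$ and $C$.

Grouping three worlds in different ways shows that all worlds have the same value $\lambda_0$. For four worlds, the grouping $2+2$ then gives $\lambda_0-M$, while the grouping $3+1$ gives $\lambda_0-7M/8$. Since $M>0$, this is a contradiction.
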